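\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\real}{\mathbf{R}}
\newcommand{\Inf}{\textnormal{Inf}}
\newcommand{\Var}{\textnormal{Var}}
\newcommand{\Area}{\textnormal{Area}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\overline{G}}

\title{On influence inequalities in higher codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The inequalities of Kahn--Kalai--Linial and Eldan--Gross say that a hypersurface bisecting the discrete cube or Gauss space is large when its influences are small. We prove analogues in every codimension $k\le n$. On the cube, every continuous map $[-1,1]^n\to\real^k$ has a fiber that meets at least a $c_k(\log n/n)^k$ fraction of the $k$-faces parallel to some coordinate $k$-plane. In Gauss space, if the zero set $Z$ of a continuous odd map $\real^n\to\real^k$ is rectifiable of codimension $k$, then its Gaussian area and its geometric influences satisfy
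$$
\Area(Z)\ge c_k\log^{k/2}\left(1+\frac{e}{\sum_{j=1}^n\Inf_j(Z)^2}\right).
$$
For continuous maps that need not be odd, with all fibers rectifiable, the same holds with the area and the sum each replaced by its supremum over the fibers. These bounds are sharp up to the constant $c_k$.
\end{abstract}

\maketitle

{\footnotesize
\noindent {\em 2020 Mathematics Subject Classification.} 60E15; 05D40; 53C23.

\noindent {\em Key words.} Influences. Waist inequality. Topological overlap. Hypercontractivity. Lov\'asz local lemma.}

\section{Introduction}

For $f:\{-1,1\}^n\to\{-1,1\}$, call the $j$-th variable \emph{pivotal} at $x$ if changing its sign changes $f(x)$. Let $s_f(x)$ be the number of pivotal variables, and let $\Inf_j(f)$ be the probability that the $j$-th variable is pivotal at a uniformly random $x$. Motivated by a conjecture of Talagrand \cite{tal}, Eldan and Gross obtained the following bound.

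\begin{theorem}[\cite{eg}]\label{thm:eg}
With an absolute constant $c>0$, every $f:\{-1,1\}^n\to\{-1,1\}$ satisfies
$$
\E\sqrt{s_f}\ge c\,\Var(f)\sqrt{\log\left(1+\frac{e}{\sum_{j}\Inf_j(f)^2}\right)}.
$$
\end{theorem}

When $\E f=0$, squaring and applying Jensen's inequality gives
\begin{equation}\label{ineq:kkl}
\sum_j\Inf_j(f)\ge c^2\log\left(1+\frac{e}{\sum_{j}\Inf_j(f)^2}\right).
\end{equation}
This is a form of the Kahn--Kalai--Linial theorem \cite{kkl,fs}: it forces some influence to be at least of order $\log n/n$. Ivanisvili and Zhang \cite{iz} showed that Theorem \ref{thm:eg} persists on products of positively curved spaces, and in particular on Gauss space. See \cite{eklm} for another proof and \cite{ccz} for weakly dependent measures.

All these results concern boundaries of sets, which have codimension one. In codimension $k$ the role of isoperimetry is played by Gromov's waist and overlap theorems \cite{gromov03,gromov10}, which say that a continuous map to $\real^k$ must have a large fiber. We show that these theorems also improve when influences are small, and that the gain is the $k$-th power of the gain in codimension one.

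Fix $1\le k\le n$. The letter $I$ always denotes a $k$-element subset of $[n]=\{1,\dots,n\}$. The \emph{$I$-face} through $x\in\{-1,1\}^n$ is
$$
Q_I(x):=\{z\in[-1,1]^n: z_j=x_j\textnormal{ for all }j\notin I\}.
$$
For $Z\subset[-1,1]^n$ and uniformly random $x$, put $\Inf_I(Z):=\Prob(Q_I(x)\cap Z\ne\emptyset)$ and
$$
\Inf(Z):=\sum_I\Inf_I(Z),\qquad \Inf_j(Z):=\sum_{I\ni j}\Inf_I(Z),\qquad W(Z):=\sum_{j=1}^n\Inf_j(Z)^2.
$$
Thus $Z$ meets exactly $2^{n-k}\Inf(Z)$ faces of dimension $k$. If $k=1$ and $Z$ is the zero set of the multilinear extension of a Boolean function $f$, then $\Inf_j(Z)=\Inf_j(f)$. Our first result is the analogue of \eqref{ineq:kkl}.

\begin{theorem}\label{thm:cube}
For every $k\ge1$ there is $c_k>0$ with the following property. Let $n\ge k$, let $F:[-1,1]^n\to\real^k$ be continuous, and write $Z_y=F^{-1}(y)$. Then
\begin{equation}\label{ineq:cube general}
\max_y\Inf(Z_y)\ge c_k\log^k\left(1+\frac{e}{\max_yW(Z_y)}\right).
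\end{equation}
If $F$ is odd, then also
\begin{equation}\label{ineq:cube odd}
\Inf(Z_0)\ge c_k\log^k\left(1+\frac{e}{W(Z_0)}\right).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:kkl}
Let $F$ be as in Theorem \ref{thm:cube}. With a possibly smaller $c_k>0$, the following hold.
\begin{enumerate}
\item There are $y$ and $I$ with $\Inf_I(Z_y)\ge c_k(\log n/n)^k$. If $F$ is odd, one can take $y=0$.
\item If $F$ is invariant under a transitive group of permutations of the coordinates, then $\Inf(Z_y)\ge c_k\log^kn$ for some $y$.
\item For any odd functions $f_1,\dots,f_k:\{-1,1\}^n\to\{-1,1\}$ there is a set $I$ of $k$ variables such that, with probability at least $c_k(\log n/n)^k$, every one of $f_1,\dots,f_k$ takes both values on the vertices of $Q_I(x)$.
\end{enumerate}
\end{corollary}

For comparison, Gromov's filling argument gives $\max_y\Inf(Z_y)\ge c_k$, and so only $c_kn^{-k}$ in (1); see \cite{gromov10}, \cite[Section 6]{dk} and \cite{dkw}. Part (3) says that $k$ voters can be pivotal for $k$ odd voting rules at once. It is not enough here that the variances be large: if $f_1$ is majority and $f_2$ records whether $|\sum_jx_j|\le\sqrt n$, then for large odd $n$ one of them is constant on each $2$-face. The order $(\log n/n)^k$ also occurs in the work of Przyby{\l}owski \cite{prz}; see \cite{hl} for related inequalities of Eldan--Gross type. Those results concern mixed derivatives of a single scalar function, rather than the common zeros of $k$ functions.

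\medskip

In Gauss space we obtain the analogue of the Eldan--Gross inequality itself. Call a closed set $Z\subset\real^n$ \emph{rectifiable} (of codimension $k$) if, up to a null set for the Hausdorff measure $\Hd^{n-k}$, it is covered by countably many $C^1$ submanifolds of codimension $k$. The orthogonal projection $\Pi_z$ onto the normal space is then defined for almost every $z\in Z$. With $\varphi_n$ the standard Gaussian density, put
$$
\Area(Z):=\int_Z\varphi_n\,d\Hd^{n-k},\qquad \Inf_j(Z):=\int_Z|\Pi_ze_j|\,\varphi_n(z)\,d\Hd^{n-k}(z),
$$
and again $W(Z):=\sum_j\Inf_j(Z)^2$. For smooth boundaries these are the geometric influences of Keller, Mossel and Sen \cite{kms}.

\begin{theorem}\label{thm:gauss}
For every $k\ge1$ there is $c_k>0$ with the following property. Let $n\ge k$ and let $F:\real^n\to\real^k$ be continuous. If all fibers $Z_y=F^{-1}(y)$ are rectifiable, then
\begin{equation}\label{ineq:gauss general}
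\sup_y\Area(Z_y)\ge c_k\log^{k/2}\left(1+\frac{e}{\sup_yW(Z_y)}\right).
\end{equation}
If $F$ is odd and $Z_0$ is rectifiable, then
\begin{equation}\label{ineq:gauss odd}
\Area(Z_0)\ge c_k\log^{k/2}\left(1+\frac{e}{W(Z_0)}\right).
\end{equation}
\end{theorem}

The Gaussian waist theorem \cite{gromov03,klartag} gives a fiber whose Gaussian Minkowski content is at least $(2\pi)^{-k/2}$, whatever the influences. The exponents $k$ and $k/2$ above are optimal, and so are the bounds in parts (1) and (3) of Corollary \ref{cor:kkl} up to $c_k$; see Appendix \ref{app:sharp}.

We make no attempt to optimize $c_k$. In \eqref{ineq:cube general} and \eqref{ineq:gauss general} the two sides may refer to different fibers. Also, Theorem \ref{thm:cube} bounds the average number of $k$-faces at a vertex that meet the fiber. For $k\ge2$ we do not prove the corresponding bound for the average of the square root of this number.

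The idea of the proof is the following. As in Karasev's proof of the overlap theorem \cite{karasev}, we map a $k$-dimensional grid into the space at random. For topological reasons the boundary of some cell must link a fiber. We make the cells small, so that only an $\eps$ fraction of the coordinates vary on each, where $\eps$ is of order $1/\log(1/W)$. A given cell then links the fiber $Z$ with probability at most about $\eps^k\Inf(Z)$. There are too many cells for a union bound, and they are strongly dependent. However, we build the map one dyadic scale at a time, and small influences make the relevant conditional probabilities concentrate at every scale. This lets us apply the Lov\'asz local lemma scale by scale. If $\eps^k\Inf(Z)$ were small, we would obtain a map for which no cell links.

\section{Boolean cube case}\label{sect:cube}

Here we prove Theorem \ref{thm:cube} and Corollary \ref{cor:kkl}. The setup and Lemmas \ref{lem:topology}--\ref{lem:hyper} apply to both spaces and will be reused in Section \ref{sect:gauss}. Throughout, $C$ and $c$ are positive constants depending only on $k$.

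We treat two cases together. In the \emph{general case} every $y$ is called \emph{relevant}, and we put $d=k$. Composing $F$ with a homeomorphism, we assume in this case that $F$ takes values in $(-1,1)^k$. In the \emph{odd case} $F$ is odd, only $y=0$ is relevant, and we put $d=k+1$. Let
$$
p:=5^{-d-1},\qquad \eta:=(2^{-d-2}p^2)^2.
$$
For most of the argument we assume that
\begin{equation}\label{eq:assumption}
W(Z_y)\le\tau\quad\textnormal{for all relevant }y,\qquad 0<\tau\le\tau_0,
\end{equation}
where the small constant $\tau_0=\tau_0(k)$ is chosen last. Define $\eps$ and the integer $m$ by
\begin{equation}\label{eq:parameters}
\eps:=\frac{6\log(2/\eta)}{\log(1/\tau)},\qquad \frac1\eps\le2^m<\frac2\eps.
\end{equation}
Then $\tau^{\eps/6}=\eta/2$. We take $\tau_0$ small enough that $\eps\le1/4$.

The grid is defined as follows:
\begin{align*}
\textnormal{general case:}&\qquad M=[-R,R]^k,\quad \kappa=1/R,\quad R\textnormal{ a large multiple of }2^m;\\
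\textnormal{odd case:}&\qquad M=\partial[-R,R]^{k+1},\quad \kappa=0,\quad R=2^{m-1}.
\end{align*}
The set $M$ is a union of closed unit $k$-cubes with integer vertices, which we call \emph{cells}. For a cell $\sigma$ put $Z^\sigma:=F^{-1}(\kappa\sigma)$. In the odd case this is just $Z_0$. Given a continuous map $X$ from $M$ to the domain of $F$, let
$$
H(u):=F(X(u))-\kappa u.
$$
The cell $\sigma$ is \emph{good} for $X$ if $H|_{\partial\sigma}$ extends to a continuous map $\sigma\to\real^k\setminus\{0\}$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:topology}
\begin{enumerate}
\item If $\sigma$ is bad for $X$, then $X(\sigma)$ meets $Z^\sigma$.
\item If $\sigma$ is bad for exactly one of $X$ and $X'$, then every homotopy between $X|_{\partial\sigma}$ and $X'|_{\partial\sigma}$ meets $Z^\sigma$.
\item In the general case every $X$ has a bad cell. In the odd case every odd $X$ has a bad cell.
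\end{enumerate}
\end{lemma}

\begin{proof}
If $u\in\sigma$ and $H(u)=0$, then $X(u)\in Z^\sigma$. This gives (1). It also gives (2), since extendability depends only on the homotopy class of a map $\partial\sigma\to\real^k\setminus\{0\}$.

For (3), suppose that all cells are good. In the general case the extensions glue to a map $M\to\real^k\setminus\{0\}$ that equals $H$ on $\partial M$. On $\partial M$ we have $\|F(X(u))\|_\infty<1=\|\kappa u\|_\infty$. So $H|_{\partial M}$ is homotopic in $\real^k\setminus\{0\}$ to $u\mapsto-\kappa u$, which is not null-homotopic, a contradiction. In the odd case, choose the extension on one cell of each pair $\{\sigma,-\sigma\}$ and define it on the other by oddness. The result is a continuous odd map $M\to\real^k\setminus\{0\}$, contradicting the Borsuk--Ulam theorem.
\end{proof}

We next organize the grid into scales. For $0\le s\le m$ we define a family $V_s$ of \emph{nodes of level $s$}. In the general case $V_s$ consists of all closed dyadic cubes of side $2^s$ in $\real^k$. In the odd case $V_m=\{[-R,R]^d\}$, and for $s<m$ the nodes are the sets $P\cup(-P)$, where $P\subset[-R,R]^d$ is a closed dyadic cube of side $2^s$. In both cases:
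\begin{itemize}
\item a node of level $s\ge1$ is the union of at most $2^d$ nodes of level $s-1$, its \emph{children};
\item a node meets at most $3^d$ nodes of its level, its \emph{neighbors} (itself included), and it shares a neighbor with at most $5^d$ nodes;
\item every cell lies in a node of level $0$, and such a node contains at most $4d$ cells.
\end{itemize}
For $w\in V_s$ fix a smooth $\phi_w:\real^d\to[0,1]$ that equals $1$ on $w$, vanishes on the nodes of level $s$ disjoint from $w$, and satisfies $|\nabla\phi_w|\le C2^{-s}$. In the general case we take the functions of a given level to be translates of one another. In the odd case we take them even, with $\phi_w\equiv1$ for $w\in V_m$.

Our random maps will be built from independent random variables $\xi_w$, one for each node, through a sequence of random fields $X^m,X^{m-1},\dots,X^0$. They will have the following locality property, in which $X^{m+1}$ is to be ignored.
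\begin{itemize}
\item[(L)] For $u\in M$, the value $X^s(u)$ is determined by $X^{s+1}(u)$ and the $\xi_w$ with $w\in V_s$ and $\phi_w(u)\ne0$. Whether a cell is bad is determined by the restriction of $X^0$ to that cell.
\end{itemize}
Given such a construction, we attach to each node $v$ a random variable $G_v\in[0,1]$. For $v\in V_0$, it is the indicator that $v$ contains a bad cell. For $v\in V_s$, let $\G_v$ be obtained from $G_v$ by integrating out the variables of level $s$. For $w\in V_{s+1}$ put
\begin{equation}\label{eq:recursion}
G_w:=\min\Big\{1,\ \frac2p\max_{v\textnormal{ child of }w}|\G_v-\E G_v|\Big\}.
\end{equation}
By (L) and induction, if $v\in V_s$ then $G_v$ is a function of $X^s|_{v\cap M}$, and $\G_v$ is a function of $X^{s+1}|_{v\cap M}$. All but finitely many $G_v$ vanish identically.

Recall the Lov\'asz local lemma \cite{el}, in the form of \cite[Chapter 5]{as}. Suppose that finitely many events have probability at most $p$ each, that each is mutually independent of all but at most $\Delta$ of the others, and that $ep(\Delta+1)\le1$. Then with positive probability none of them occurs. We apply it once per level. Iterating the local lemma over scales is an idea familiar from \cite{lmr}.

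\begin{lemma}\label{lem:local}
Assume \textnormal{(L)}, and assume that almost surely some cell is bad. If $\Var(\G_v)\le\eta$ for every node $v$ of level less than $m$, then there is a cell that is bad with probability at least $p/(8d)$.
\end{lemma}

\begin{proof}
Suppose not. Then $\E G_v\le p/2$ for $v\in V_0$. For a node $w$ of positive level, \eqref{eq:recursion} gives the same bound:
$$
\E G_w\le\frac2p\,2^d\sqrt\eta=\frac p2.
$$
Let $A_s$ be the event that $G_v<1$ for all $v\in V_s$, and let $A_{m+1}$ be the sure event. We show by downward induction that $\Prob(A_s)>0$.

Condition on the variables of levels greater than $s$, and suppose that $A_{s+1}$ occurs. Then $\G_v\le p$ for all $v\in V_s$. For $s=m$ this holds because $\G_v=\E G_v$, and for $s<m$ because \eqref{eq:recursion} gives $|\G_v-\E G_v|<p/2$. Hence each event $\{G_v=1\}$, $v\in V_s$, has conditional probability at most $p$. Under the conditioning it depends only on the $\xi_w$ with $w$ a neighbor of $v$. So it is mutually independent of all but at most $5^d-1$ of the other events. Since $ep5^d<1$, the local lemma shows that $A_s$ has positive conditional probability.

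Thus $\Prob(A_0)>0$. But no cell is bad on $A_0$, a contradiction.
\end{proof}

The variance bound will come from a quantitative form of the Benjamini--Kalai--Schramm theorem \cite{bks}. It is contained in \cite[Lemmas 6 and 9]{iz}, where the argument is credited to van Handel. We recall the short proof. Let $E$ be either $\{-1,1\}$ with the uniform measure or $\real^N$ with the standard Gaussian measure. On $E^n$ let $P_t$ be the noise semigroup or the Ornstein--Uhlenbeck semigroup, with correlation $e^{-t}$. Write $\E_j$ for integration over the $j$-th factor.

\begin{lemma}\label{lem:hyper}
For $f:E^n\to[0,1]$ and $t>0$,
$$
\Var(P_tf)\le\Big(\sum_{j=1}^n\|f-\E_jf\|_1^2\Big)^{\theta},\qquad \theta=\frac{1-e^{-2t}}{1+e^{-2t}}.
$$
\end{lemma}

\begin{proof}
Let $f_j=\E_1\cdots\E_{j-1}(f-\E_jf)$. By orthogonality, $\Var(P_tf)=\sum_j\|P_tf_j\|_2^2$ and $\sum_j\|f_j\|_2^2=\Var(f)\le1$. Hypercontractivity and interpolation give
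$$
\|P_tf_j\|_2\le\|f_j\|_{1+e^{-2t}}\le\|f_j\|_1^\theta\|f_j\|_2^{1-\theta}.
$$
Square, sum over $j$, apply H\"older's inequality, and use $\|f_j\|_1\le\|f-\E_jf\|_1$.
\end{proof}

In both spaces the top level comes from the same Gaussian field $Y$ with values in $\real^n$. In the general case the $\xi_w$, $w\in V_m$, are standard Gaussian vectors in $\real^n$. In the odd case the single variable $\xi$ of level $m$ is an $n\times d$ standard Gaussian matrix. We put, respectively,
\begin{equation}\label{eq:top}
Y(u):=\frac{\sum_{w\in V_m}\phi_w(u)\xi_w}{\big(\sum_{w\in V_m}\phi_w(u)^2\big)^{1/2}}\qquad\textnormal{and}\qquad Y(u):=\frac{\xi u}{|u|}.
\end{equation}
The coordinates $Y_1,\dots,Y_n$ are independent, identically distributed, centered Gaussian processes of unit variance, and $\E(\partial_iY_j)^2\le C4^{-m}$ on $M$. In the odd case $Y$ is odd.

\medskip

We now turn to the cube, where we need maps from $M$ into the union of the $k$-faces. Triangulate $M$ by barycentric subdivision. The vertex set $\mathcal V=M\cap\frac12\mathbf Z^d$ consists of the centers of the faces of the cells, and we order the vertices of each simplex by the dimension of the corresponding face. A \emph{configuration} is a map $X:\mathcal V\to\{-1,1\}^n$.

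We extend a configuration to $M$ by cutting an interval, as in the Hobby--Rice theorem \cite{hr}. Let $u=\sum_{a=0}^r\lambda_au_a$ lie in the simplex with ordered vertices $u_0,\dots,u_r$. Make $r$ cuts in $[0,n]$ to obtain consecutive closed intervals $J_0,\dots,J_r$ of lengths $n\lambda_0,\dots,n\lambda_r$, and put
$$
\widehat X_j(u):=\sum_{a=0}^r\big|J_a\cap[j-1,j]\big|\,X_j(u_a).
$$
These formulas agree on common faces, so $\widehat X:M\to[-1,1]^n$ is continuous. In the odd case it is odd whenever $X$ is. Let $b_\sigma(X)$ be the indicator that $\sigma$ is bad for $\widehat X$; it depends only on $X|_{\sigma\cap\mathcal V}$. Products of sign vectors and configurations are taken coordinatewise.

\begin{lemma}\label{lem:faces}
Let $\sigma$ be a cell and $X$ a configuration. Let $D$ be the set of $j$ such that $X_j$ is not constant on $\sigma\cap\mathcal V$, and let $x\in\{-1,1\}^n$ be uniform. Then
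\begin{equation}\label{ineq:bad cube}
\E_x b_\sigma(xX)\le C\sum_{I\subset D}\Inf_I(Z^\sigma)+\max_I\Inf_I(Z^\sigma).
\end{equation}
If $X'$ is a configuration with $X_i'=X_i$ for all $i\ne j$, then
\begin{equation}\label{ineq:change cube}
\E_x|b_\sigma(xX)-b_\sigma(xX')|\le C\,\Inf_j(Z^\sigma).
\end{equation}
\end{lemma}

\begin{proof}
The set $[n]\setminus I$ splits into at most $k+1$ maximal runs of consecutive integers. Call an $I$-face \emph{mixed} if on each run its coordinates agree with those of $X(u')$ for some $u'\in\sigma\cap\mathcal V$, which may depend on the run. For each $I$ there are at most $3^{k(k+1)}$ mixed faces.

Let $D\subset D'\subset[n]$, and let $u$ lie in a simplex contained in $\sigma$. For each of its cut points $t$, let $i(t)$ be the least element of $D'$ that is at least $t$, if there is one. We claim that \emph{if $I$ contains all the $i(t)$, then $\widehat X(u)$ lies in a mixed $I$-face.}

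Indeed, coordinates outside $D'$ are constant on $\sigma$, so it suffices to consider a run that meets $D'$. Let $l\le l'$ be its first and last elements in $D'$. A cut $t\in(l-1,l')$ would give $l\le i(t)\le l'$, which is impossible because the run avoids $I$. Hence $[l-1,l']$ lies in a single $J_a$, and $\widehat X(u)$ agrees with $X(u_a)$ on the whole run. This proves the claim.

Note that $\widehat{xX}=x\widehat X$, and that multiplication by $x$ turns a fixed $I$-face into a uniformly random one. If $|D|\ge k$, the claim with $D'=D$ shows that $\widehat X(\sigma)$ is covered by the mixed $I$-faces with $I\subset D$. If $|D|<k$, it lies in a single $k$-face. Lemma \ref{lem:topology}(1) and a union bound give \eqref{ineq:bad cube}.

A point $u\in\partial\sigma$ needs at most $k-1$ cuts. By the claim with $D'=[n]$, the point $\widehat X(u)$ lies in a mixed $I$-face with $j\in I$. This face contains the whole segment from $\widehat X(u)$ to $\widehat{X'}(u)$. So the linear homotopy on $\partial\sigma$ stays in the mixed $I$-faces with $I\ni j$. Lemma \ref{lem:topology}(2) and a union bound give \eqref{ineq:change cube}.
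\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Assume \eqref{eq:assumption} first. In the general case we choose $R$ as follows. There are finitely many $k$-faces, and their images under $F$ are compact. So every $y\in[-1,1]^k$ has an open neighborhood $U_y$ such that $F^{-1}(U_y)$ and $Z_y$ meet the same $k$-faces. Take $R$ so large that each $\kappa\sigma$ lies in some $U_y$. Then, in both cases, every cell $\sigma$ has a relevant point $y(\sigma)$ with
\begin{equation}\label{ineq:cell fiber}
\Inf_I(Z^\sigma)\le\Inf_I(Z_{y(\sigma)})\qquad\textnormal{for all }I.
\end{equation}

\emph{The random configuration.} For a node $w$ of level less than $m$, let $\xi_w$ be uniform in $[0,1]^n$. Let $\Xi_w$ be the configuration whose $j$-th coordinate at $u$ equals $-1$ if $(\xi_w)_j<\eps\phi_w(u)$, and $1$ otherwise. On $\mathcal V$ put
$$
X^m:=\operatorname{sign}Y,\qquad X^s:=X^{s+1}\prod_{w\in V_s}\Xi_w\quad(0\le s<m),
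$$
and declare cells good or bad according to $\widehat{X^0}$. Property (L) holds. In the odd case $X^0$ is almost surely odd. So by Lemma \ref{lem:topology}(3), almost surely some cell is bad. The coordinates of $X^s$ are independent, and $xX^s$ has the same law as $X^s$ for every sign vector $x$.

Let $u,u'\in\mathcal V$ lie in a cell $\sigma$. The probability that $Y_j(u)$ and $Y_j(u')$ have different signs is their angle in $L^2$ divided by $\pi$, which is at most $C2^{-m}$. Therefore
$$
\Prob\big(X^0_j(u)\ne X^0_j(u')\big)\le C2^{-m}+\sum_{s<m}\sum_{w\in V_s}\eps|\phi_w(u)-\phi_w(u')|\le C2^{-m}+C\eps\sum_{s\ge0}2^{-s}\le C\eps.
$$
So the set $D$ attached to $\sigma$ and $X^0$ contains each $j$ independently, with probability at most $C\eps$. By \eqref{ineq:bad cube}, \eqref{ineq:cell fiber} and \eqref{eq:assumption},
\begin{equation}\label{ineq:prob cube}
\Prob(\sigma\textnormal{ is bad})\le C\eps^k\Inf(Z_{y(\sigma)})+\sqrt\tau.
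\end{equation}

\emph{The influences of $G_v$.} We regard $G_v$ and $\G_v$ as functions of an arbitrary configuration. Thus $G_v=\max_{\sigma\subset v}b_\sigma$ at level $0$, the higher levels are given by \eqref{eq:recursion}, and
$$
\G_v(X)=\E\, G_v\Big(X\prod_{w\in V_s}\Xi_w\Big),\qquad v\in V_s,\quad s<m.
$$
For a function $G$ of configurations put
$$
a_j(G):=\max_{X,X'}\E_x|G(xX)-G(xX')|,\qquad [G]:=\Big(\sum_ja_j(G)^2\Big)^{1/2},
$$
where the maximum is over pairs that differ only in the $j$-th coordinate. By \eqref{ineq:change cube} and \eqref{ineq:cell fiber}, $[G_v]\le C\sqrt\tau$ at level $0$. The triangle inequality gives
\begin{equation}\label{ineq:propagation}
[\G_v]\le[G_v],\qquad [G_w]\le\frac2p\sum_{v\textnormal{ child of }w}[\G_v].
\end{equation}
Hence, for every node $v$,
\begin{equation}\label{ineq:small influences}
[G_v]^2\le C^m\tau\le\sqrt\tau.
\end{equation}
The last step holds for small $\tau_0$, because by \eqref{eq:parameters} $C^m$ is at most a fixed power of $\log(1/\tau)$.

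\emph{The variance of $\G_v$.} Let $v\in V_s$ with $s<m$. Since $\phi_v=1$ on $v$, the configuration $\Xi_v$ is constant there. Its value is a vector of independent signs with mean $1-2\eps$. So for a fixed configuration $X$,
$$
\G_v(xX)=P_tf(x),\qquad\textnormal{where}\quad f(x):=\E\,G_v\Big(xX\prod_{w\in V_s\setminus\{v\}}\Xi_w\Big),\quad e^{-t}=1-2\eps.
$$
Here $\|f-\E_jf\|_1\le a_j(G_v)$, and the exponent in Lemma \ref{lem:hyper} satisfies $\theta\ge\eps/3$. With \eqref{ineq:small influences}, that lemma gives $\Var_x(\G_v(xX))\le\tau^{\eps/6}$ for every $X$.

The mean $\E_x\G_v(xX)$ changes by at most $a_j(G_v)$ when the $j$-th coordinate of $X$ is changed. By the Efron--Stein inequality, its variance at $X=X^{s+1}$ is at most $[G_v]^2\le\sqrt\tau$. As $xX^{s+1}$ has the law of $X^{s+1}$, the law of total variance yields
$$
\Var(\G_v)\le\tau^{\eps/6}+\sqrt\tau\le2\tau^{\eps/6}=\eta.
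$$

\emph{Conclusion.} By Lemma \ref{lem:local} and \eqref{ineq:prob cube}, some relevant $y$ satisfies $p/(8d)\le C\eps^k\Inf(Z_y)+\sqrt\tau$. For small $\tau_0$ this gives
\begin{equation}\label{ineq:conclusion}
\Inf(Z_y)\ge c\log^k(1/\tau).
\end{equation}

Finally, drop the assumption \eqref{eq:assumption}. Let $S$ and $W$ be the maxima of $\Inf(Z_y)$ and $W(Z_y)$ over relevant $y$. We have $W>0$, since otherwise \eqref{ineq:conclusion} would apply to arbitrarily small $\tau$, while $S$ is finite. If $W\le\tau_0$, the theorem follows from \eqref{ineq:conclusion} with $\tau=W$. If $W>\tau_0$, then $W\le k^2S^2$ gives $S\ge\sqrt{\tau_0}/k$, while $\log(1+e/W)\le\log(1+e/\tau_0)$. So the theorem holds in this case too.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kkl}]
(1) Let $\delta$ be the maximum of $\Inf_I(Z_y)$ over $I$ and relevant $y$. We may assume that $\delta\le(\log n/n)^k$. Then
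$$
W(Z_y)\le n(n^{k-1}\delta)^2\le\frac{\log^{2k}n}{n}\le\frac{C}{\sqrt n}
$$
for relevant $y$, and Theorem \ref{thm:cube} gives $n^k\delta\ge c\log^kn$.

(2) By symmetry $\Inf_j(Z_y)=k\,\Inf(Z_y)/n$. If $\Inf(Z_y)\le\log^kn$ for all $y$, then again $W(Z_y)\le C/\sqrt n$ for all $y$, and \eqref{ineq:cube general} applies.

(3) The multilinear extension $F$ of $(f_1,\dots,f_k)$ is odd, and its values on a face are averages of its values at the vertices of that face. So each $f_i$ takes both signs on every face that meets $Z_0$. Now apply (1).
\end{proof}

\section{Gaussian analogue}\label{sect:gauss}

We now prove Theorem \ref{thm:gauss}, keeping the setup and Lemmas \ref{lem:topology}--\ref{lem:hyper}. Lemma \ref{lem:faces} is replaced by the following bound of Kac--Rice type (see \cite{aw} for background). A proof for rectifiable sets is given in Appendix \ref{app:rice}.

\begin{proposition}\label{prop:rice}
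Let $T\subset\real^k$ be a compact box, and let $\psi_1,\dots,\psi_n$ be smooth maps from $T$ to the unit sphere of $\real^N$. Define $X:T\to\real^n$ by $X_j(t)=\langle\psi_j(t),g_j\rangle$, where $g_1,\dots,g_n$ are independent standard Gaussian vectors. Then for every rectifiable $Z\subset\real^n$,
$$
\Prob\big(X(T)\cap Z\ne\emptyset\big)\le\int_T\int_Z\E\Big[\prod_{i=1}^k|\Pi_z\partial_iX(t)|\Big]\varphi_n(z)\,d\Hd^{n-k}(z)\,dt.
$$
\end{proposition}

The group of sign changes is not transitive on $\real^n$, so we need a different construction of the fields. At each node we mix in an independent copy of the entire coarser field. This works because Lemma \ref{lem:hyper} allows each factor to be a Gauss space of arbitrary dimension.

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Assume \eqref{eq:assumption} first.

\emph{The random map.} Let $X^m:=Y$ be as in \eqref{eq:top}. For $s=m-1,\dots,0$, let the $\xi_w$, $w\in V_s$, be copies of the field $X^{s+1}$, independent of each other and of all higher levels. Put
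\begin{equation}\label{eq:gaussian field}
X^s(u):=\frac{X^{s+1}(u)+\sqrt\eps\sum_{w\in V_s}\phi_w(u)\xi_w(u)}{\big(1+\eps\sum_{w\in V_s}\phi_w(u)^2\big)^{1/2}}.
\end{equation}
Declare cells good or bad according to $X^0$. Property (L) holds, and $X^0$ is odd in the odd case, so some cell is always bad. The coordinates $X^s_j$ are independent, identically distributed and of unit variance. On $M$, each is a linear combination of finitely many independent standard Gaussian variables, with smooth coefficients. In the general case the fields are defined on all of $\real^k$. Their laws do not depend on $R$ and are invariant under translation by $2^m\mathbf Z^k$.

Let $\alpha(u)$ be the unit vector of coefficients in \eqref{eq:gaussian field}. It is the normalization of $(1,(\sqrt\eps\phi_w(u))_w)$, so $|\partial_i\alpha|^2\le C\eps4^{-s}$. A process of constant variance is uncorrelated with its derivative at the same point. By independence,
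$$
\E(\partial_iX_j^s)^2=\E(\partial_iX_j^{s+1})^2+|\partial_i\alpha|^2.
$$
Summing over $s$ gives $\E(\partial_iX^0_j)^2\le C4^{-m}+C\eps\le C\eps$.

Let $g_j$ be the collection of all Gaussian variables, at all levels, that enter the $j$-th coordinate, and let $g_j'$ be an independent copy. For $0\le\beta\le\pi/2$, let $X^{j,\beta}$ be the field $X^0$ with $g_j$ replaced by $g_j\cos\beta+g_j'\sin\beta$. Consider the random compact sets
$$
K_\sigma:=X^0(\sigma),\qquad K_{\sigma,j}:=\{X^{j,\beta}(u):u\in\partial\sigma,\ 0\le\beta\le\pi/2\}.
$$
Since $\Pi_z$ has rank $k$, the $L^k$-norms of $|\Pi_z\partial_iX^0|$ and $|\Pi_z\partial_iX^{j,\beta}|$ are at most $C\sqrt\eps$. The derivative $\partial_\beta X^{j,\beta}$ is $e_j$ times a standard Gaussian variable, so $|\Pi_z\partial_\beta X^{j,\beta}|$ has $L^k$-norm at most $C|\Pi_ze_j|$. Apply Proposition \ref{prop:rice} and H\"older's inequality on $\sigma$, and on each of the $2k$ boxes that form $\partial\sigma\times[0,\pi/2]$. For relevant $y$ we get
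\begin{equation}\label{ineq:hitting}
\Prob(K_\sigma\cap Z_y\ne\emptyset)\le C\eps^{k/2}\Area(Z_y),\qquad \Prob(K_{\sigma,j}\cap Z_y\ne\emptyset)\le C\,\Inf_j(Z_y).
\end{equation}

In the general case we now choose $R$. For a random compact set $K$, the probability that $F(K)$ meets a ball centered at $y$ decreases to $\Prob(y\in F(K))$ as the radius tends to $0$. By periodicity, the sets $K_\sigma$ and $K_{\sigma,j}$ have only finitely many different laws. So each $y\in[-1,1]^k$ has an open neighborhood $U_y$ such that replacing $Z_y$ by $F^{-1}(U_y)$ increases each probability in \eqref{ineq:hitting} by at most $\sqrt{\tau/n}$. Take $R$ so large that each $\kappa\sigma$ lies in some $U_y$. In both cases, by Lemma \ref{lem:topology}(1), every cell $\sigma$ then has a relevant point $y(\sigma)$ with
\begin{align}
\Prob(\sigma\textnormal{ is bad})&\le C\eps^{k/2}\Area(Z_{y(\sigma)})+\sqrt\tau,\label{ineq:prob gauss}\\
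\Prob(K_{\sigma,j}\cap Z^\sigma\ne\emptyset)&\le C\,\Inf_j(Z_{y(\sigma)})+\sqrt{\tau/n}\qquad(1\le j\le n).\label{ineq:change gauss}
\end{align}

\emph{The influences of $G_v$.} For a function $G$ of $g_1,\dots,g_n$, let $G^{(j)}$ be its value when $g_j$ is replaced by $g_j'$. This time put
$$
a_j(G):=\E|G-G^{(j)}|,\qquad [G]:=\Big(\sum_ja_j(G)^2\Big)^{1/2}.
$$
Lemma \ref{lem:topology}(2) and \eqref{ineq:change gauss} give $[G_v]\le C\sqrt\tau$ at level $0$. By Jensen's inequality, integrating out some of the independent Gaussian variables does not increase $a_j$. So \eqref{ineq:propagation} holds, and \eqref{ineq:small influences} follows as before.

\emph{The variance of $\G_v$.} Let $v\in V_s$ with $s<m$. On $v\cap M$ write $X^{s+1}=L(h)$ and $\xi_v=L(h')$. Here $L$ is linear, $h$ and $h'$ are independent standard Gaussian points of $(\real^N)^n$ for some $N$, and their $j$-th blocks are parts of $g_j$. Since $\phi_v=1$ on $v$, formula \eqref{eq:gaussian field} shows that $G_v$ depends on $(h,h')$ only through the standard Gaussian point
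$$
h'':=\frac{h+\sqrt\eps\,h'}{\sqrt{1+\eps}}.
$$
Integrating out the $\xi_w$ with $w\in V_s\setminus\{v\}$ therefore turns $G_v$ into $f(h'')$, where $f:(\real^N)^n\to[0,1]$ satisfies $\|f-\E_jf\|_1\le a_j(G_v)$. Integrating out $h'$ as well gives
$$
\G_v=P_tf(h),\qquad e^{-2t}=\frac1{1+\eps}.
$$
The exponent in Lemma \ref{lem:hyper} is $\theta=\eps/(2+\eps)\ge\eps/3$. Hence $\Var(\G_v)\le\tau^{\eps/6}\le\eta$.

\emph{Conclusion.} For small $\tau_0$, Lemma \ref{lem:local} and \eqref{ineq:prob gauss} give a relevant $y$ with
$$
\Area(Z_y)\ge c\log^{k/2}(1/\tau).
$$
Let $S$ and $W$ be the suprema of $\Area(Z_y)$ and $W(Z_y)$ over relevant $y$. We may assume $S<\infty$. Since $\sum_j|\Pi_ze_j|^2=k$, Minkowski's inequality gives $W\le kS^2$. The last paragraph of the proof of Theorem \ref{thm:cube} now removes the assumption \eqref{eq:assumption} and yields \eqref{ineq:gauss general} and \eqref{ineq:gauss odd}.
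\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:rice}}\label{app:rice}

Write $X(t)=A(t)g$ with $g=(g_1,\dots,g_n)\in\real^{nN}$. The rows of $A$ are unit vectors supported on disjoint blocks. Hence $AA^{\top}$ is the identity and $(\partial_iA)A^{\top}=0$. After subdividing $T$, we may complete $A(t)$ by $\ell=nN-n$ further rows $B(t)$ to a smooth orthogonal matrix $O(t)$. Put
$$
\Psi(t,z,h):=O(t)^{\top}(z,h)=A(t)^{\top}z+B(t)^{\top}h,\qquad z\in\real^n,\quad h\in\real^\ell.
$$
Then $X(T)$ meets $Z$ exactly when $g\in\Psi(T\times Z\times\real^\ell)$.

If $Z'$ is $\Hd^{n-k}$-null, then $T\times Z'\times\real^\ell$ is $\Hd^{nN}$-null, and its image under the smooth map $\Psi$ is Lebesgue null. By countable subadditivity, it therefore suffices to treat a Borel subset $Z$ of a single $C^1$ submanifold.

To compute the Jacobian of $\Psi$ on $T\times Z\times\real^\ell$, compose its differential with $O(t)$. This gives the identity on the product of the tangent space of $Z$ with $\real^\ell$. In the direction $t_i$ it gives $O\,\partial_i\Psi=-(\partial_iO)\Psi$, whose component in $\real^n$ is $-(\partial_iA)B^{\top}h$. By Hadamard's inequality the Jacobian is at most $\prod_i|\Pi_z(\partial_iA)B^{\top}h|$. Since $|\Psi|^2=|z|^2+|h|^2$, the area formula bounds the probability by
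$$
\int_T\int_Z\int_{\real^\ell}\prod_{i=1}^k\big|\Pi_z(\partial_iA)B^{\top}h\big|\,\varphi_\ell(h)\,\varphi_n(z)\,dh\,d\Hd^{n-k}(z)\,dt.
$$
Finally, $\partial_iX=(\partial_iA)(A^{\top}A+B^{\top}B)g=(\partial_iA)B^{\top}(Bg)$, and $Bg$ is a standard Gaussian vector in $\real^\ell$. So the integral over $h$ is the expectation in the statement. \qed

\section{Sharpness of the bounds}\label{app:sharp}

Fix $k$, let $n$ be large, and choose $k$ disjoint groups of $\nu=\lfloor n/k\rfloor$ variables. In both examples the $i$-th component of $F$ is one odd function $f$ of $\nu$ variables, applied to the $i$-th group. In particular $F$ is odd.

\emph{The cube.} We use a variant of the tribes function. Let $\ell=\lceil2\log_2\nu\rceil+1$, and choose $q=\lfloor\nu/\ell\rfloor$ disjoint blocks of $\ell$ variables. The $a$-th block encodes $b_a=\sum_{r=1}^\ell2^{r-1}x_{a,r}$, which is uniform on $2^\ell$ odd integers. Let $a^*$ be the least index maximizing $|b_a|$, and put
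$$
f(x):=b_{a^*}+\sum_{j=1}^\nu2^{-j-1}x_j.
$$
This function is odd, injective and nonzero on $\{-1,1\}^\nu$. Extend it multilinearly.

Suppose that $f$ takes the value $y$ on an edge in direction $j$. Then either $j$ belongs to the block $a^*$ at one of the endpoints, or $b_{a^*}$ is the same at both endpoints and lies within $1/2$ of $y$. For each $a$ we have $\Prob(a^*=a)\le1/q+q2^{1-\ell}\le2/q$, where the second term accounts for ties. Each value of $b_{a^*}$ has probability at most $q2^{-\ell}\le1/q$. So $f$ takes the value $y$ on at most a $5/q$ fraction of the edges in each direction.

If $I$ has one element in each group, then $\Inf_I(Z_y)\le(5/q)^k$. Otherwise $I$ misses a group, and $\Inf_I(Z_y)\le2^{-\nu}$ by injectivity. Hence, for all $y$ and $I$,
$$
\Inf_I(Z_y)\le C\Big(\frac{\log n}n\Big)^k,\qquad \Inf(Z_y)\le C\log^kn,\qquad W(Z_y)\le C\frac{\log^{2k}n}{n}.
$$
This matches \eqref{ineq:cube general}, \eqref{ineq:cube odd} and Corollary \ref{cor:kkl}(1) up to constants. The signs of the components of $F$ do the same for Corollary \ref{cor:kkl}(3).

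\emph{Gauss space.} Let $f(x)=\max_jx_j+\min_jx_j$ on $\real^\nu$. Its level sets are polyhedral hypersurfaces with normals $(e_a+e_b)/\sqrt2$. Let $\varphi=\varphi_1$, let $\Phi$ be its distribution function, and consider the probability density $\rho=(\nu-1)\varphi\Phi^{\nu-2}$. Using $\Phi(t)-\Phi(y-t)\le\Phi(t)\Phi(t-y)$, we see that $\{f=y\}$ has Gaussian area
$$
\sqrt2\,\nu(\nu-1)\int_{y/2}^\infty\varphi(t)\varphi(y-t)\big(\Phi(t)-\Phi(y-t)\big)^{\nu-2}dt\le C\int\rho(t)\rho(t-y)\,dt\le C\sup\rho.
$$
For $t\ge\sqrt{2\log\nu}$ we have $\rho(t)\le\nu\varphi(t)\le1$. For smaller $t$, use $\varphi(t)\le(1+t_+)(1-\Phi(t))$ and $(\nu-1)(1-\Phi)\Phi^{\nu-2}\le1$. Thus $\sup\rho\le C\sqrt{\log\nu}$.

Areas multiply over the $k$ groups, and by symmetry $\Inf_j(Z_y)\le\sqrt2\,\Area(Z_y)/\nu$. Hence, for all $y$,
$$
\Area(Z_y)\le C\log^{k/2}n,\qquad W(Z_y)\le C\frac{\log^kn}{n},
$$
which matches \eqref{ineq:gauss general} and \eqref{ineq:gauss odd} up to constants.

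\end{document}
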